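# How Many Fibers Does Sketched Alternating Least Squares Need for Low-Rank Tensor Factorization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized alternating least squares (ALS) computes a rank-$F$ canonical polyadic decomposition (CPD) by solving each subproblem exactly on $B$ sampled tensor fibers. We ask how large $B$ must be for the true decomposition of a noiseless tensor to attract the iterates. The usual guarantees for a single solve require $B$ of order $F\kappa^2$, where $\kappa$ is a condition number of the CPD. We show that the worst-case answer is $\Theta(\mu F\kappa)$ for uniform sampling at coherence $\mu$, and $\Theta(F\sqrt\kappa)$ for exact leverage score sampling. Below these thresholds the true decomposition can be unstable, even when every sampled subproblem is well conditioned. The cause is the bias of the sampled solution. With unbiased sampling and a random choice of mode, $O(F\log F+NF)$ fibers suffice for an order-$N$ tensor, whatever the value of $\kappa$. For Gaussian sketches, $NF+2$ rows suffice.

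**Index Terms:** Canonical polyadic decomposition, fiber sampling, leverage scores, block randomization, local convergence

## I. Introduction

Each ALS update for the CPD solves a least squares problem with one row per tensor fiber. A common way to cut its cost is to keep only $B$ random fibers. CPRAND [2] samples them uniformly, CP-ARLS-LEV [3] uses bounds on the leverage scores, and STS-CP [4] uses the exact scores. In practice $B$ is fixed in advance, often at a multiple of $F\log F$.

Fu *et al.* [1] replaced the exact solve by a stochastic gradient step on a randomly chosen mode. They noted that the exact solve needs at least $F$ fibers, and suspected that it lacks the convergence properties of their method. This raises a basic question. *If the tensor has an exact CPD and the algorithm starts next to it, how many fibers are needed for convergence?*

Existing theory gives only a pessimistic bound. Exact ALS converges locally [5], [6], but a sweep may reduce the squared residual by a fraction of order $\kappa^{-2}$ only. A sampled solve inflates that residual by a factor $1+\epsilon$, at a cost of about $F/\epsilon$ fibers [3], [4]. A descent argument therefore needs $B\gtrsim F\kappa^2$. Other convergence analyses of stochastic or sketched ALS rely on damping and regularization [7], or again on sufficient decrease [8]. The bias of one sampled regression has been studied extensively [9]–[12]. To our knowledge, its effect on the stability of ALS has not been determined.

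**Contributions.**

- **Separate conditions on bias and variance.** With a random choice of mode, the relative variance of the solver only has to stay below $1/(N-1)$. Its relative bias has to be $O(1/\kappa)$. A similar result holds for cyclic updates.

- **Matching bounds on the number of fibers.** We give sufficient sample sizes for uniform and exact leverage score sampling. One family of tensors shows that both are tight, in either update order. Hence no sample size depending only on rank and coherence, however generous, guarantees local convergence.

- **A sample size free of conditioning.** Combining an unbiased sampler with the block randomization of [1] removes $\kappa$ from the sample size.

**Table I.** Sample size for local convergence. Here $N$ is fixed and additive $F\log F$ terms ($\mu F\log F$ for uniform sampling) are omitted.

| Sketch | Mode order | From descent | This work |
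|---|---|---|---|
| Uniform fibers | either | $\mu F\kappa^2$ | $\Theta(\mu F\kappa)$ |
| Exact leverage scores | either | $F\kappa^2$ | $\Theta(F\sqrt\kappa)$ |
| Leveraged volume sampling | cyclic | $F\kappa^2$ | $O(F\log\kappa)$ |
| Leveraged volume sampling | random | $F\kappa^2$ | $O(F)$ |
| Gaussian | random | $F\kappa^2$ | $NF+2$ |

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for operators. The symbols $\circ$, $\otimes$ and $\odot$ denote the outer, Kronecker and Khatri–Rao products. Constants $c,C>0$ are absolute, and $c_N,C_N$ depend only on $N$. They may change between occurrences.

## II. Background

### A. Tensors and CPD

Let $N\ge3$ and $\theta=(A_{(1)},\dots,A_{(N)})$, where $A_{(n)}\in\mathbb R^{I_n\times F}$. Write
$$[\![\theta]\!]=\sum_{f=1}^F A_{(1)}(:,f)\circ\cdots\circ A_{(N)}(:,f).$$
The data tensor is $X=[\![\theta^\star]\!]$, and the residual is $R(\theta)=[\![\theta]\!]-X$. Let $\operatorname{dist}(\theta)$ be the Euclidean distance from $\theta$ to $\theta^\star$, minimized over the column rescalings of $\theta$ that preserve each rank-one term.

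**Assumption 1.** No column of $\theta^\star$ is zero, and the kernel of the Jacobian of $[\![\cdot]\!]$ at $\theta^\star$ consists of the rescaling directions.

This is the standard nondegeneracy condition for ALS [5]. It holds if all factors have full column rank, and it also allows $F>I_n$.

### B. Unfolding, ALS and Conditioning

The mode-$n$ unfolding of $[\![\theta]\!]$ is $H_{(n)}A_{(n)}^\top$, where $H_{(n)}=\odot_{m\ne n}A_{(m)}$ has $J_n=\prod_{m\ne n}I_m$ rows. Assumption 1 implies that $H_{(n)}$ has full column rank near $\theta^\star$.

Let $V_n(\theta)$ be the space of tensors obtained by varying $A_{(n)}$ alone. Let $P_n(\theta)$ be the orthogonal projector onto it, and put $Q_n(\theta)=I-P_n(\theta)$. Exact ALS replaces $R$ by $Q_n(\theta)R$.

We omit the argument at $\theta^\star$. Put $V=\sum_nV_n$, regard $S=\sum_nP_n$ as an operator on $V$, and define
$$\kappa=\max\{\sqrt N,\ \lambda_{\min}(S)^{-1/2}\}.$$
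The second term is the inverse of the smallest nonzero singular value of the Jacobian, after each of its $N$ blocks has been orthonormalized.

Let $u_j^\top$ be the $j$th row of an orthonormal basis $U$ of $\operatorname{range}(H_{(n)})$. The leverage score of fiber $j$ is $\|u_j\|^2$. The coherence $\mu$ is the maximum of $J_n\|u_j\|^2/F$ over $n$ and $j$ at $\theta^\star$.

### C. Sketched Least Squares

A *sketched solver* draws a fresh random matrix $W$ with $WH=I$, whose law depends on $H=H_{(n)}$. It then sets $A_{(n)}^\top\leftarrow WX_{(n)}$. We say that it has *bias* at most $\beta$ and *variance* at most $\rho$ if
$$\|\mathbb E[HWr]\|\le\beta\|r\|,\qquad \mathbb E\|HWr\|^2\le\rho\|r\|^2\qquad\text{for all }r\perp\operatorname{range}(H).\tag{1}$$

## III. The Fiber-Sampled Algorithm

**Algorithm 1.** Repeat the following steps.

1. Choose the mode $n$, either cyclically or uniformly at random.
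2. Draw $j_1,\dots,j_B$ independently from a distribution $\pi$ on the mode-$n$ fibers.
3. Form $G=\frac1B\sum_s u_{j_s}u_{j_s}^\top/\pi_{j_s}$. If $\|G-I\|>1/4$, return to step 2.
4. Set $A_{(n)}\leftarrow\arg\min_A\sum_s\pi_{j_s}^{-1}\|X_{(n)}(j_s,:)-H_{(n)}(j_s,:)A^\top\|^2$.

Uniform sampling, $\pi_j=1/J_n$, gives the CPRAND update. Exact leverage score sampling, $\pi_j=\|u_j\|^2/F$, gives the STS-CP update.

Step 3 is a safeguard, used as in [13]. Some safeguard is needed because sampling with replacement eventually produces a singular subproblem. If $\pi_j\ge\|u_j\|^2/\ell$ for all $j$, the matrix Chernoff inequality [14] gives
$$\Pr(\|G-I\|>1/4)\le2Fe^{-B/(48\ell)}.\tag{2}$$
Near $\theta^\star$ we may take $\ell=2\mu F$ for uniform sampling and $\ell=F$ for exact leverage scores.

We need the following expansion for a single solve. It is an auxiliary result in the spirit of [9]–[11], and is proved in Appendix A.

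**Fact 1.** Suppose $\eta=\ell/B\le c/\log(2F)$, and let $r\perp\operatorname{range}(H)$ have norm at most one. For $j\sim\pi$, put $x=u_j/\sqrt{\pi_j}$ and $y=r_j/\sqrt{\pi_j}$. Then $b=U^\top HWr$ satisfies $\mathbb E\|b\|^2\le4\eta$ and
$$\mathbb Eb=-B^{-1}\,\mathbb E[\|x\|^2xy]+O(\eta^2),\qquad\|\mathbb Eb\|\le C\eta.\tag{3}$$
For exact leverage scores, with $x'$ an independent copy of $x$,
$$\mathbb Eb=-B^{-2}\,\mathbb E[\langle x,x'\rangle^3x'y]+O(\eta^{5/2}),\qquad\|\mathbb Eb\|\le C\eta^2.\tag{4}$$
All implied constants are absolute.

## IV. Convergence Properties

Write $R_t=R(\theta^{(t)})$, and let $T_\delta$ be the first $t$ with $\operatorname{dist}(\theta^{(t)})\ge\delta$.

We call $\theta^\star$ *attracting with time constant $\Gamma$* if, for every sufficiently small $\delta$, there is a $K_\delta$ such that every start with $\operatorname{dist}(\theta^{(0)})<\delta$ satisfies
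$$\Pr(T_\delta<\infty)\le K_\delta\operatorname{dist}(\theta^{(0)})^2,\qquad \mathbb E\big[\|R_t\|^2\mathbf 1_{t<T_\delta}\big]\le\Gamma e^{-t/\Gamma}\|R_0\|^2.\tag{5}$$
We call $\theta^\star$ *unstable* if, for some $\delta>0$, there are starts arbitrarily close to $\theta^\star$ with $\Pr(T_\delta<\infty)\ge0.99$.

### A. Sufficient Conditions

**Proposition 1.** Let Assumption 1 hold, and let the solver satisfy (1) whenever $\operatorname{dist}(\theta)$ is small.

(a) With random mode order, $\theta^\star$ is attracting with $\Gamma=4N\kappa^2/\gamma$ provided that
$$\gamma:=1-(N-1)\rho-2\sqrt N\,\beta\kappa>0 .$$

(b) With cyclic order, $\theta^\star$ is attracting with $\Gamma=C_N\kappa^2$ provided that $\beta\kappa+\sqrt{\rho\log\kappa}\le c_N$.

The proof is in Appendix B. In part (a), a sampled solve may lose a constant factor in the residual while an exact solve gains almost nothing, so the residual is not a Lyapunov function. The algorithm still converges because the sampling error lies in a single space $V_n$. Such an error has only a small component along the slowly converging directions.

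**Proposition 2.** Under Assumption 1, $\theta^\star$ is attracting for Algorithm 1 in either order, with $\Gamma=C_N\kappa^2$, if

- sampling is uniform and $B\ge C_N\,\mu F(\kappa+\log2F)$, or
- sampling uses exact leverage scores and $B\ge C_N\,F(\sqrt\kappa+\log2F)$.

This follows by inserting $\rho=4\eta$, together with $\beta=C\eta$ or $\beta=C\eta^2$, into Proposition 1.

### B. Necessary Conditions

**Proposition 3.** For every $F\ge2$, $\mu_0\ge1$ and $\kappa_0\ge C$, there is a third-order rank-$F$ tensor with the following properties. Its factors have full column rank, and its parameters $\mu$ and $\kappa$ are within absolute constant factors of $\mu_0$ and $\kappa_0$. Its CPD is unstable for Algorithm 1 in either order if

- sampling is uniform and $C\mu F\log2F\le B\le c\,\mu F\kappa$, or
- sampling uses exact leverage scores and $CF\log2F\le B\le c\,F\sqrt\kappa$.

The proof is in Appendix C. The construction is built on a nonnegative $2\times3\times3$ tensor of rank two. Exact ALS contracts its slowest error direction at a rate of order $\kappa^{-2}$. The bias expands that direction at a rate of order $\beta/\kappa$, and so prevails when $\beta\kappa$ is large.

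**Remark 1.** Proposition 3 confirms the suspicion in [1] even for noiseless data and arbitrarily good initialization. It is a worst-case statement, and particular tensors may need fewer fibers. It does not address sample sizes below the stated logarithmic thresholds.

## V. An Unbiased Sampling Scheme

We use two published facts about unbiased solvers.

- Leveraged volume sampling gives a weighted least squares estimator that is unbiased and has expected loss at most $1+\epsilon$ times the optimum. It uses $O(F\log F+F/\epsilon)$ rows, drawn independently of the response [12, Theorem 3.1]. Thus $\beta=0$ and $\rho=\epsilon$.
- A Gaussian sketch with $B\ge F+2$ rows has $\beta=0$ and $\rho=F/(B-F-1)$; see [10].

Proposition 1, with $\epsilon=1/(2N)$ or $\epsilon=c_N/\log\kappa$, now gives the following.

**Proposition 4.** Let Assumption 1 hold and let the mode order be random. Then $\theta^\star$ is attracting under leveraged volume sampling with $O(F\log F+NF)$ fibers, with $\Gamma=8N\kappa^2$. It is also attracting under Gaussian sketching with any $B\ge NF+2$. In cyclic order, leveraged volume sampling with $C_NF\log(F\kappa)$ fibers suffices.

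**Remark 2.** The leading term $NF$ is sharp for mean-square stability of the linearized recursion, which is (6) below with $\zeta_t=0$. For orthonormal factors, $V_n=V_0\oplus V_n'$, where $V_0$ is spanned by the rank-one terms and $V_0,V_1',\dots,V_N'$ are mutually orthogonal. The Gaussian sketching error is isotropic over the $F$ columns of $H$, so at most a fraction $1/F$ of its energy lies in $V_0$.

If $m_n$ is the mean energy in $V_n'$, a mode-$n$ update therefore yields $m_n\ge\frac{F-1}{B-F-1}\sum_{k\ne n}m_k$. In random order, $\sum_n m_n$ then grows geometrically whenever $F+2\le B\le NF-N+1$.

## VI. Conclusion

We determined the worst-case number of fibers that sampled ALS needs for local convergence. It is linear in $\kappa$ for uniform sampling and grows as $\sqrt\kappa$ for exact leverage scores. Unbiased sampling with block randomization removes this dependence. The results are local and concern exact decompositions. We do not know whether the factor $\log\kappa$ for unbiased cyclic updates is necessary.

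## Appendix A: Proof of Fact 1

We first work without conditioning on step 3. For draw $s$, put $Z_s=x_sx_s^\top-I$ and $g_s=x_sy_s$. Both have mean zero, and
$$\|Z_s\|\le\ell,\qquad \mathbb EZ_s^2\preceq\ell I,\qquad\mathbb E\|g_s\|^2\le\ell.$$
Let $\Delta$ and $g$ be their averages over the $B$ draws. Then $b=(I+\Delta)^{-1}g$.

Consider a product of the form $Z\cdots Zg$ or $g^\top Z\cdots Zg$ with $q$ factors and $m$ distinct draw indices. Its expectation vanishes if some index occurs exactly once. Otherwise its expectation has norm at most $\ell^{q-m}$.

To see this, we argue as for the Gaussian moment bounds in [15]. Read the product from right to left and track its $L^2$ norm.

- The first occurrence of an index multiplies the norm by at most $\sqrt\ell$.
- Each intermediate occurrence multiplies it by at most $\ell$.
- The last occurrence, followed by averaging over that draw, multiplies it by at most $\sqrt\ell$, by Cauchy–Schwarz.

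There are $O_q(B^m)$ index tuples with $m$ distinct values, and only $m\le q/2$ contributes. Hence, for $k\le4$,
$$\mathbb E\|\Delta^kg\|^2\le C\eta^{k+1},\qquad\|\mathbb E\Delta^kg\|\le C\eta^{\lceil(k+1)/2\rceil}.$$

By (2), the rejection probability is at most $\min\{1/2,C\eta^5\}$. On acceptance, $\|b\|\le\frac43\|g\|$. Since $\mathbb E\|g\|^2\le\eta$, the variance bound follows. Also,
$$b=\sum_{k=0}^3(-\Delta)^kg+(I+\Delta)^{-1}\Delta^4g .$$
Using Cauchy–Schwarz to remove the conditioning gives
$$\mathbb E[b\mid\text{accept}]=-\mathbb E\Delta g+\mathbb E\Delta^2g-\mathbb E\Delta^3g+O(\eta^{5/2}).$$
As $\mathbb E\Delta g=B^{-1}\mathbb E[\|x\|^2xy]$, this proves (3).

For exact leverage scores, $\|x\|^2=F$. Thus $Z_sg_s=(F-1)g_s$ and $\mathbb EZ_s^2=(F-1)I$. Every term with a single distinct index has mean zero, so $\mathbb E\Delta g=\mathbb E\Delta^2g=0$. The pairings $Z_2Z_2Z_1g_1$ and $Z_1Z_2Z_2g_1$ also have mean zero. The remaining pairing gives
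$$\mathbb E[Z_2Z_1Z_2g_1]=\mathbb E\big[(\langle x,x'\rangle x'-x)(\langle x,x'\rangle^2-F)\,y\big]=\mathbb E[\langle x,x'\rangle^3x'y].$$
Its norm is at most $F^2$, and its coefficient in $\mathbb E\Delta^3g$ is $(B-1)/B^3$. This proves (4). ∎

## Appendix B: Proof of Proposition 1

### A. Preliminaries

Here $K$ denotes constants that may depend on $\theta^\star$ and $\rho$, but not on $\delta$. Write $T=T_\delta$.

Rescale each column $a$ of the first $N-1$ factors so that $\langle a,a^\star\rangle=\|a^\star\|^2$. By Assumption 1, the Jacobian is injective on this affine slice. Taylor expansion then gives, for small $\operatorname{dist}(\theta)$,
$$K^{-1}\operatorname{dist}(\theta)\le\|R\|\le K\operatorname{dist}(\theta),\qquad\|R-P_VR\|\le K\operatorname{dist}(\theta)^2,$$
where $P_V$ projects onto $V$. It also gives $\|P_n(\theta)-P_n\|\le K\operatorname{dist}(\theta)$.

Let $\Xi$ be the random linear map that applies $Q_n(\theta)$ to a tensor and then applies $HW$ to its unfolding. Since $WH=I$,
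$$R_{t+1}=Q_n(\theta^{(t)})R_t-\Xi R_t,\qquad \Xi=P_n(\theta^{(t)})\,\Xi\,Q_n(\theta^{(t)}).$$
Put $e_t=P_VR_t$ and $\xi_t=P_n\Xi Q_ne_t\in V_n$. Let $\mathbb E_t$ condition on the past and on the current mode. For $t<T$, the estimates above and (1) give $\|R_t\|^2\le2\|e_t\|^2$ and
$$e_{t+1}=Q_ne_t-\xi_t+\zeta_t,\tag{6}$$
where $\zeta_t\in V$ and
$$\|\mathbb E_t\xi_t\|\le\beta\|e_t\|,\quad\mathbb E_t\|\xi_t\|^2\le\rho\|Q_ne_t\|^2,\quad\mathbb E_t\|\zeta_t\|^2\le K\delta^2\|e_t\|^2 .$$

It suffices to prove, for every start and every initial phase of the cycle, that
$$\mathbb E\sum_{t<T}\|R_t\|^2\le\Gamma\|R_0\|^2.\tag{7}$$
Indeed, put $a_t=\mathbb E[\|R_t\|^2\mathbf 1_{t<T}]$ and $s_t=\sum_{k\ge t}a_k$. Restarting at time $t$ gives $s_t\le\Gamma a_t$. Hence $s_{t+1}\le(1-1/\Gamma)s_t$, which yields the second bound in (5).

For the first bound, note that an update changes one factor and that $H_{(n)}$ has full column rank. Therefore $\operatorname{dist}(\theta^{(t+1)})\le K(\|R_t\|+\|R_{t+1}\|)$ for $t<T$. Since $\mathbb E_t\|R_{t+1}\|^2\le(1+\rho)\|R_t\|^2$, summing squares and using (7) gives $\delta^2\Pr(T<\infty)\le K\Gamma\|R_0\|^2$.

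### B. Random Order

On $V$, define
$$L(e)=(1+\rho)\langle e,S^{-1}e\rangle+(1-\rho)\|e\|^2 .$$
Then $0\le L(e)\le2\kappa^2\|e\|^2$. Because $P_n\preceq S$, every $x\in V_n$ satisfies $\langle x,S^{-1}x\rangle\le\|x\|^2$. Apply this with $x=P_ne+\xi$, and write $v=S^{-1}e$. Expanding gives
$$L(Q_ne-\xi)-L(e)\le-2(1+\rho)\langle v,P_ne\rangle+2\rho\|P_ne\|^2+2\|\xi\|^2-2(1+\rho)\langle P_n(v-e),\xi\rangle .$$

The second and third terms together have expectation at most $2\rho\|e\|^2$. For the first term, $\sum_n\langle v,P_ne\rangle=\|e\|^2$. For the last, the spectrum of $S$ lies in $[\kappa^{-2},N]$, so
$$\sum_n\|P_n(v-e)\|^2=\langle e,(S^{-1}-2I+S)e\rangle\le\kappa^2\|e\|^2 .$$
Averaging over $n$ and using $\rho<1$, the expected change in $L$ is at most $-(2\gamma/N)\|e\|^2$.

The term $\zeta_t$ adds at most $K\delta\|e_t\|^2$, which is below $(\gamma/N)\|e_t\|^2$ for small $\delta$. Summing over $t<T$ proves (7) with $\Gamma=4N\kappa^2/\gamma$.

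### C. Cyclic Order

The following resolvent bound is related to known estimates for products of projections [16], [17].

**Lemma 1.** Let $M=Q_N\cdots Q_1$ act on the complexification of $V$. Then $\|M\|^2\le1-(N\kappa)^{-2}$. For $x\in V_N$ and $|z|=1$,
$$\|(zI-M)^{-1}x\|^2\le\min\Big\{N^2\kappa^2,\ \frac{N+1}{|z-1|}\Big\}\|x\|^2 .$$

*Proof.* Given $y=y_0$, put $y_k=Q_ky_{k-1}$ and $d_k=y_{k-1}-y_k\in V_k$. Let
$$D=\sum_k\|d_k\|^2=\|y\|^2-\|My\|^2 .$$
Since $P_ky_k=0$, we have $\|P_ky\|\le\|y-y_k\|\le\sqrt{ND}$. Hence $\|y\|^2\le N^2\kappa^2D$, which bounds $\|M\|$.

Now suppose $zy-My=x$. Then $My\perp x$, so $D=\|x\|^2$ and $|\langle x,y\rangle|=\|x\|^2$. This gives the first term of the minimum. Finally, $(z-1)y=x-\sum_kd_k$, and therefore
$$|z-1|\,\|y\|^2\le\|x\|^2+\sum_k\|d_k\|\|P_ky\|\le(N+1)\|x\|^2.\qquad∎$$

The lemma applies to every cyclic shift of the modes. Regard (6) as a linear system driven by $\xi_t$ and $\zeta_t$, and use Plancherel's theorem. Treating the $N$ phases separately costs only factors depending on $N$. We obtain three bounds.

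- An input sequence whose mode-$n$ terms lie in $V_n$ is amplified in $\ell^2$ by at most $C_N\kappa$.
- A single such input $x$ produces total output energy at most $C_N\log\kappa\,\|x\|^2$. This follows by integrating the lemma over the unit circle.
- By the bound on $\|M\|$, arbitrary inputs in $V$ have gain at most $C_N\kappa^2$, and the initial state contributes at most $C_N\kappa\|e_0\|$.

Set all inputs to zero from time $T\wedge m$ onward, and put $\Sigma^2=\mathbb E\sum_{t<T\wedge m}\|e_t\|^2<\infty$. Split $\xi_t$ into its conditional mean and a martingale difference. Apply the first bound to the means. Apply the second to the martingale differences, whose outputs are orthogonal in $L^2$. Then
$$\Sigma\le C_N\kappa\|e_0\|+C_N\big(\beta\kappa+\sqrt{\rho\log\kappa}+K\delta\big)\Sigma .$$
For small $c_N$ and $\delta$, the last term is at most $\Sigma/2$. Letting $m\to\infty$ proves (7). ∎

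## Appendix C: Proof of Proposition 3

Constants in $O(\cdot)$ and $\asymp$ are absolute. Constants in $O_*(\cdot)$ may depend on the tensor and on $B$.

### A. Construction

Let $\varepsilon=1/\kappa_0$, $d=(2,-1,-1)^\top/\sqrt2$, and $\sigma_1=1$, $\sigma_2=-1$. Let $a_1,a_2$ be the standard basis of $\mathbb R^2$. The *core* tensor is
$$a_1\circ b_1\circ b_1+a_2\circ b_2\circ b_2,\qquad b_g=\mathbf 1+\sigma_g\varepsilon d .$$

Choose a power of two $m\ge\mu_0F$, and put $k=\lceil m/\sqrt{\mu_0F}\rceil$. Repeat each row of each core factor $k$ times. Then take its direct sum with an $m\times(F-2)$ matrix having orthogonal $\pm1$ columns. For $F=2$, this appends zero rows.

Core fibers have leverage $\asymp k^{-2}$, as the bases in the next subsection show. The other nonzero fibers have leverage $(F-2)/m^2$. Hence $\mu\asymp\mu_0$, and core fibers form a fraction $\vartheta\asymp1/(\mu F)$ of the mode-1 fibers.

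To find $\kappa$, note that the core and added components give mutually orthogonal parts of $V$. On the added part the projectors commute, so $S$ has eigenvalues at least 1. Core perturbations orthogonal to the repeated-row subspaces give eigenvalue 1.

What remains splits into the two slices of the core. Consider the first slice, the second being symmetric. Let $n_1$ be the unit vector along $b_1$, and write the direction of $b_2$ as $\cos\phi\,n_1+\sin\phi\,n_2$, where $n_2\perp n_1$ and $\phi=2\arctan\varepsilon$. Apart from eigenvalues 1 and 3, $S$ is the sum of the projectors onto
$$n_1n_2^\top+n_2n_1^\top\quad\text{and}\quad\cos\phi\,(n_1n_2^\top+n_2n_1^\top)+\sin\phi\,n_2n_2^\top .$$
Their angle $\psi$ satisfies $\tan\psi=\tan\phi/\sqrt2$. Thus $\lambda_{\min}(S)=1-\cos\psi\asymp\varepsilon^2$, and $\kappa\asymp\kappa_0$.

Put $a=1$ for uniform sampling and $a=2$ for exact leverage scores. With $\eta$ as in Fact 1, let
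$$\tau=\varepsilon+\eta^{a+1/2}.$$
By the choice of constants in the proposition, we may assume that $\eta$ and $\tau/\eta^a$ are smaller than any prescribed absolute constant.

### B. One Update

Start with the added components exact and the core columns in their true spans. The regressions decouple, so these properties persist. Column directions evolve independently of column scales. For $\{f,g\}=\{1,2\}$, parametrize the core directions in the three modes by
$$\hat a_g=a_g+p_ga_f,\qquad\hat b_f=b_f-q_gb_g,\qquad\hat c_f=b_f-z_gb_g .$$
Let $D$ be the largest absolute value of these six coordinates. We take $D$ to be small, depending on the tensor and on $B$.

After merging repeated rows, each regression is a weighted fit on nine points (mode 1) or six points (modes 2 and 3). Give these points the uniform probability measure. In modes 2 and 3, the functions $a_g\otimes b_g$ are an orthogonal basis of the true span. For mode 1, define
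$$s=\frac{d\otimes\mathbf1+\mathbf1\otimes d}{\sqrt2},\qquad o=\frac{d\otimes\mathbf1-\mathbf1\otimes d}{\sqrt2},\qquad v=d\otimes d .$$
The true span then has orthogonal basis $(1+\varepsilon^2v,\ s)$.

In each case, the rows of the normalized basis have norm $\asymp1$. Step 3 therefore bounds the merged weights by an absolute constant. It also bounds the fitted coefficients of any bounded function in this basis.

Let $h_g$ and $\hat h_g$ be the true and current Khatri–Rao columns. Let $\hat w_g(y)$ be the coefficient of $\hat h_g$ in the sampled fit of $y$. Let $w_g(y)$ be the coefficient of $h_g$ when the same weights are used with the true columns. Then $\hat w_g=w_g+O_*(D)$.

The new $g$th column of the updated factor is the combination of the true columns with coefficients $\hat w_g(h_1)$ and $\hat w_g(h_2)$. Expanding $\hat w_g(\hat h_f)=0$ and $\hat w_g(\hat h_g)=1$ shows that, up to $O_*(D^2)$, the three updates are
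$$p_g\leftarrow\lambda_gq_g+\lambda_g'z_g,\qquad q_g\leftarrow\nu_gp_g,\qquad z_g\leftarrow\nu_g'p_g.\tag{8}$$
Here $\lambda_g=w_g(b_g\otimes b_f)$ and $\lambda'_g=w_g(b_f\otimes b_g)$. The multipliers $\nu_g$ and $\nu_g'$ equal $w_f(a_f\otimes b_g)$ in modes 2 and 3, respectively. We used $w_f(a_g\otimes b_f)=0$, which holds because $a_1$ and $a_2$ have disjoint supports.

Let $\operatorname{sl}(y)$ be the fitted coefficient of $s$ in mode 1. We have
$$h_g=(1+\varepsilon^2v)+\sqrt2\sigma_g\varepsilon s,\qquad b_g\otimes b_f=(1+\varepsilon^2v)-2\varepsilon^2v+\sqrt2\sigma_g\varepsilon o .$$
It follows that
$$\begin{aligned}\lambda_g+\lambda_g'&=1-\sqrt2\sigma_g\varepsilon\operatorname{sl}(v)+O(\varepsilon^2),\\ \lambda_g-\lambda'_g&=\operatorname{sl}(o)+O(\varepsilon),\\ \nu_g&=1+2\sigma_g\varepsilon\,w_f(a_f\otimes d),\end{aligned}\tag{9}$$
and the last formula also holds for $\nu'_g$.

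*Means.* Apply Fact 1 at the current iterate. For small $D$, the exact coefficients and the leading bias terms may be evaluated at $D=\varepsilon=0$, with total error $O(\tau)$.

At that point $v$, $o$ and $a_f\otimes d$ are orthogonal to the relevant spans. The leading terms for $o$ vanish because $o$ is odd under exchange of its two indices. Those for $a_f\otimes d$ vanish because $d$ has mean zero and the basis depends only on the first index.

The pair $(s,v)$ takes the values $(2,2)$, $(\frac12,-1)$ and $(-1,\frac12)$ with probabilities $\frac19$, $\frac49$ and $\frac49$. For an independent copy $s'$ of $s$, direct summation gives
$$\mathbb E[(1+s^2)sv]=\frac32,\qquad\mathbb E\frac{(1+ss')^3s'v}{(1+s^2)(1+s'^2)}=-\frac3{25}.$$
Thus, conditionally on the past,
$$\mathbb E\operatorname{sl}(v)=\chi+O(\tau),\qquad\mathbb E\operatorname{sl}(o)=O(\tau),\qquad\mathbb E\nu_g,\ \mathbb E\nu_g'=1+O(\varepsilon\tau).\tag{10}$$
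By (3) and (4), $\chi=-3/(2\vartheta B)$ for uniform sampling and $\chi=\frac3{25}(F/B)^2$ for exact leverage scores. In both cases $|\chi|\asymp\eta^a$.

*Positivity.* Let $\omega_1,\omega_2,\omega_3$ be the total weights on $s=2,\frac12,-1$. The weighted Gram matrix $G$ of $(1,s)$ satisfies $\|G-I\|\le\frac14+O(\varepsilon)$. Consequently,
$$\begin{aligned}\tfrac92\omega_1&=G_{22}+\tfrac12G_{12}-\tfrac12G_{11}\ge\tfrac12-\tfrac{\sqrt{10}}8-O(\varepsilon)>\tfrac1{10},\\ \tfrac92\omega_3&=G_{22}-\tfrac52G_{12}+G_{11}>\tfrac12 .\end{aligned}$$
The function $o$ equals $\pm\frac32$ where $s=\frac12$, and is zero elsewhere. The formula for a weighted regression slope gives
$$|\operatorname{sl}(o)|\le\frac{\omega_2|\omega_3-\omega_1|}{\omega_2(\omega_1+\omega_3)+4\omega_1\omega_3}+O(\varepsilon)\le1-c .$$
So for every accepted sample, $(\lambda_g,\lambda_g')$ is within $O(\varepsilon)$ of a pair of convex weights that are both at least an absolute constant $c_1>0$.

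### C. Escape

In cyclic order, let a *round* be a sweep through modes $1,2,3$, and put $y_g=(q_g+z_g)/2$. In random order, let a round be one update, and put $y_g=(2p_g+q_g+z_g)/4$. Denote by $+$ the index with $\sigma_g\chi<0$, and by $-$ the other index.

Start from $p_+=q_+=z_+=y_0$ and $p_-=q_-=z_-=0$, where $0<y_0<r_0$. Stop after the first round at which $|y_+|\ge r_0$ or $|y_-|\ge|y_+|$.

Choose $\Lambda$ so that the remainders in (8) are at most $\varepsilon^2\Lambda y_+^2$ whenever $D\le4|y_+|$. Take $r_0\le1/\Lambda$ small, and put
$$Y_g=|y_g|+\Lambda y_+^2 .$$

We claim that, up to the stopping time, $p_g,q_g,z_g$ differ pairwise by $O(\varepsilon Y_g)$. In particular, $D\le4|y_+|$.

The proof is by induction over the mode-1 updates. Let $\hat Y_g$ be $Y_g$ computed with $(q+z)/2$ in place of $y$. Suppose that $|q_g-z_g|\le C_1\varepsilon\hat Y_g$ at such an update. By positivity, the new $p_g$ is within $C_0\varepsilon\hat Y_g$ of a convex combination of $q_g,z_g$ with weights at least $c_1$. Until the next mode-1 update, each of $q_g,z_g$ either keeps its value or lies within $C_0\varepsilon\hat Y_g$ of $p_g$. Here $C_0$ is absolute as long as $C_1\varepsilon\le1$.

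At the next mode-1 update, either no $q$ or $z$ has changed, or
$$|q_g-z_g|\le\big((1-c_1)C_1+2C_0\big)\varepsilon\hat Y_g .$$
Meanwhile $\hat Y_g$ has changed by a factor $1+O(C_1\varepsilon)$. The choice $C_1=4C_0/c_1$ closes the induction for small $\varepsilon$. The initial state supplies the base case.

Let $\Delta y_g$ be the change in $y_g$ over one round. The claim and (8)–(10) give, conditionally on the past,
$$|\Delta y_g|\le C\varepsilon Y_g,\qquad\mathbb E\,\Delta y_\pm=\pm\alpha y_\pm+O(\varepsilon\tau Y_\pm).\tag{11}$$
Here $\alpha=\sqrt2\,\varepsilon|\chi|$ in cyclic order, and one sixth of this in random order. In the latter case we used the cancellation
$$2\Big(\frac{q+z}2-p\Big)+(p-q)+(p-z)=0 .$$

We have $\alpha\asymp\varepsilon\eta^a\gg\varepsilon\tau\ge\varepsilon^2$ and $Y_+\le2|y_+|$. Put $\Phi=y_-^2/y_+^2$. Second-order expansion in (11) yields
$$\mathbb E\,\Delta\log|y_+|\ge\frac\alpha2,\qquad\mathbb E\,\Delta(y_+^2)\ge\alpha y_+^2,$$
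$$\mathbb E\,\Delta\Phi\le-4\alpha\Phi+O(\varepsilon\tau)(\Phi+\Lambda^2y_+^2)\le\Lambda^2y_+^2 .$$

Up to the stopping time, $|y_+|\le2r_0$. The first inequality therefore shows that the process stops almost surely. The second bounds the expected sum of $y_+^2$ over the rounds by $4r_0^2/\alpha$. Since $\Phi$ starts at zero, the third gives
$$\Pr(\Phi\ge1\text{ at the stopping time})\le4\Lambda^2r_0^2/\alpha .$$

Choose $r_0$ so that this is at most $0.01$. Then $|y_+|$ reaches $r_0$ with probability at least $0.99$, however small $y_0$ is. At that time some column direction differs from the true one by an amount bounded below independently of $y_0$. Hence $\theta^\star$ is unstable. ∎
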